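# A Rounded Stochastic Lanczos Quadrature Method and the Cost of Log-Determinant Estimation without Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-deflated stochastic Lanczos quadrature (DSLQ) estimates the log-determinant of a matrix $J\succeq I$ to relative accuracy $\varepsilon$ from $\mathcal O(1/\varepsilon)$ single-vector Lanczos runs. These runs interact only through a shared deflation space. We ask what can be achieved when that space is removed, so that each run starts from an independent random probe and reports only its Lanczos coefficients.

We propose a rounded method, termed RSLQ, which estimates the eigenvalue counting function from runs of geometrically increasing depth and rounds it to integers. For $I\preceq J\preceq\kappa I$ and $2\le\kappa\le\varepsilon^{-2}$, it uses $\mathcal O(\kappa^{1/3}\varepsilon^{-4/3}\log^3(1/\varepsilon))$ matrix-vector products, independently of the dimension and of spectral gaps. We prove that this is optimal up to logarithmic factors, however the coefficients are processed. We also prove that runs of one common depth require $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ products.

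**Keywords:** Log-determinant, Trace estimation, Lanczos quadrature, Deflation, Lower bounds.

## 1 Introduction

Gaussian likelihoods and Bayesian information criteria involve the log-determinant of a symmetric positive definite matrix $Q\in\mathbb R^{n\times n}$ that is often too large to factorize. If $0<\alpha\le\lambda_{\min}(Q)$ and $J=Q/\alpha$, then
$$\log\det(Q)=n\log\alpha+\mathrm{tr}(\log J),\qquad \log J\succeq0 .$$
The task is to estimate the last trace to relative accuracy $\varepsilon$ from products with $J$.

Stochastic Lanczos quadrature (SLQ) [2] averages Gauss rules obtained from $\mathcal O(\varepsilon^{-2})$ independent probes. This order cannot be improved by linear combinations of non-adaptive quadratic forms [3]. Hutch++ [4] needs only $\mathcal O(\varepsilon^{-1})$ probes, because it first removes a dominant subspace. For the logarithm, Han et al. [5] obtain the subspace by sketching the matrix function, while Chen and Hallman [6] use a block Krylov space. Persson and Kressner [7] and Cortinovis and Toni [8] use Nyström approximations. Mbingui, Tambue and Karambal [1] show that the range of a single product $(J-I)S$, with $S$ Gaussian, is enough. After one QR factorization, their method DSLQ consists of separate single-vector Lanczos runs.

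In this paper, we ask whether this last coupling can be removed. The question is suggested by the form of the sketch, since $(J-I)S$ is just the first Lanczos step from the columns of $S$. Without the QR factorization, each run stores three vectors and sends only scalars. We show that the Hutch++ cost is then unattainable, but that the Monte Carlo cost can still be beaten by a power of $\varepsilon$. For fixed $\kappa$, and up to logarithmic factors, the costs are as follows.

| Information used | Products with $J$ | Source |
|---|---|---|
| Independent runs of one common depth | $\varepsilon^{-2}$ | SLQ; optimal by Theorem 4.4 |
| Independent runs of arbitrary depths | $\varepsilon^{-4/3}$ | Corollary 3.5; optimal by Theorem 4.3 |
| Runs sharing a deflation space | $\varepsilon^{-1}$ | [1, 4] |

To our knowledge, no dimension-free exponent below $2$ was known for independent runs.

The method rests on the integrality of eigenvalue counts, which has been exploited before. Avron and Toledo [9] round a trace estimate to find the rank of a projector. Bhattacharjee et al. [10] reset the SLQ weights of converged Ritz values, with a guarantee that depends on spectral gaps and on $n$. Closest to our use, Bakshi, Singh and Tan [11] use the integrality of counting functions to obtain a spectrum estimation error that is linear in the variances of moment estimates.

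We also borrow three standard tools: rational filters for eigenvalue counts [12], the allocation of fewer probes to higher polynomial degrees [13, 14], and contour integral bounds for the Lanczos method [15]. The cube root comes from the outlier argument of Spielman and Woo [16] for conjugate gradients. Moment-matched spectra appear in the Krylov lower bounds of Chewi et al. [17].

The contributions are the following.

1. We introduce RSLQ and bound its smoothing, stochastic and quadrature errors, with no dependence on $n$ or on gaps.
2. We show that a short Lanczos run cannot distinguish a spectrum from a moment-matched one with fractional multiplicities, in the presence of a small common background of eigenvalues.
3. We deduce that RSLQ is optimal in both $\kappa$ and $\varepsilon$, up to logarithmic factors, whenever $\kappa\le\varepsilon^{-2}$. We also deduce that unequal depths are necessary.

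Section 2 describes the method and Section 3 analyzes its error. Section 4 contains the lower bounds.

## 2 Log-determinant estimation using Rounded Stochastic Lanczos Quadrature (RSLQ)

Throughout, $I\preceq J\preceq\kappa I$ with a known $\kappa\ge2$, and arithmetic is exact. We set
$$X=J-I,\qquad f(x)=\log(1+x),\qquad t=\mathrm{tr}f(X)=\log\det J,$$
and denote the eigenvalues of $X$ by $x_1,\dots,x_n$. Since $x\le(1+x)f(x)$,
$$\mathrm{tr}X\le\kappa t,\qquad \mathrm{tr}X^2\le\kappa^2t\min\{1,t\}.\tag{1}$$

### 2.1 Lanczos quadrature approximation

A *run of depth $m$* draws a fresh standard Gaussian or Rademacher vector $v$ and performs $m$ Lanczos steps on $X$, at a cost of $m$ products. The norm of $v$ and the Lanczos coefficients carry the same information as the *record*
$$\bigl(v^\top X^jv\bigr)_{j=0}^{2m}.$$
The record determines the Gauss rule
$$\mathcal I_m(v;h)=\|v\|^2\sum_i\tau_i\,h(\theta_i)\approx v^\top h(X)v .$$
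This rule has positive weights and nodes in $[0,\kappa-1]$, and it is exact for polynomials of degree at most $2m-1$ [18]. If the process terminates early, it is exact for every $h$.

A *run-based method with budget $B$* performs runs whose depths sum to at most $B$, and returns an arbitrary, possibly randomized, function $\hat t$ of their records. Each depth is chosen before that run starts, and may depend on earlier records. This class contains SLQ, Hutchinson estimators based on any polynomial expansion, their multilevel versions [13], and the variance-reduced SLQ of [10]. The method is *$\varepsilon$-accurate* if $|\hat t-t|\le\varepsilon t$ with probability at least $2/3$ for every admissible $J$.

### 2.2 Rounding the counting function

Let $N(s)=\#\{i:f(x_i)>s\}$, so that $t=\int_0^\infty N(s)\,ds$. Let $\mathrm{rd}$ denote rounding to a nearest integer.

**Lemma 2.1 (Rounding squares the noise).** *For an integer $N$ and real numbers $b,\xi$,*
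$$|\mathrm{rd}(N+b+\xi)-N|\le4|b|+16\xi^2 .$$

*Proof.* The left side vanishes if $|b+\xi|<1/2$. Otherwise it is at most $|b+\xi|+\frac12\le4\max\{|b|,|\xi|\}$, and this maximum is at least $1/4$. ∎

To see the effect, suppose that quadratic forms of the spectral projectors of $X$ were available exactly. Then $r$ probes would estimate $N(s)$ with variance at most $2N(s)/r$. Rounding and integrating would give an expected error of at most $32t/r$, which is the Hutch++ rate. It remains to replace the projectors by functions that Gauss quadrature can integrate cheaply.

### 2.3 Multilevel estimation of the counting function

For $\ell\ge1$ and $p=2^\ell$, define
$$c_p=\int_0^\infty\frac{du}{1+u^p}=\frac{\pi/p}{\sin(\pi/p)}\ge1,\qquad \phi_\ell(s,x)=\frac{f(x)^p}{f(x)^p+(c_ps)^p}\quad(s>0).$$
Put $\phi_0=0$ and $\psi_\ell=\phi_\ell-\phi_{\ell-1}$. The function $\phi_\ell$ is a smoothed indicator of $\{f(x)>s\}$, normalized so that
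$$\int_0^\infty\phi_\ell(s,x)\,ds=f(x)\qquad(\ell\ge1,\ x\ge0).\tag{2}$$

> **Algorithm 1: Approximation of $\log\det(Q)$ using RSLQ**
>
> **Require:** $J=Q/\alpha$, the bound $\kappa$, and $k=2^L$ with $L\ge1$.
>
> 1. Set $d=\lceil3\max\{\kappa^{1/2},(\kappa k)^{1/3}\}\rceil$.
> 2. For $\ell=1,\dots,L$, perform $r_\ell=Lk2^{-\ell}$ runs of depth $m_\ell=\lceil4d\,2^\ell\log(32\kappa k)\rceil$, with probes $v_{\ell j}$.
> 3. Form $\displaystyle\widehat N(s)=\sum_{\ell=1}^L\frac1{r_\ell}\sum_{j=1}^{r_\ell}\mathcal I_{m_\ell}\bigl(v_{\ell j};\psi_\ell(s,\cdot)\bigr)$.
> 4. Compute $\displaystyle\hat t=\int_0^\infty\mathrm{rd}\bigl(\widehat N(s)\bigr)\,ds$.
>
> **Output:** $n\log\alpha+\hat t$.

The function $\widehat N$ is rational and bounded, and it tends to zero at infinity. Step 4 therefore integrates a step function with finitely many jumps. Steps 3 and 4 involve no vector of length $n$.

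By (2), omitting the rounding would return exactly the SLQ estimate from the first level. The deeper runs act only through the rounding.

## 3 Smoothing, stochastic and quadrature error analysis of RSLQ

If $t=0$, then $\hat t=0$, so we assume $t>0$. Let $\widetilde N$ be defined like $\widehat N$, with exact quadratic forms in place of Gauss rules. We decompose
$$\widehat N=N+b+\xi+\eta,\qquad b=\mathbb E\widetilde N-N,\quad \xi=\widetilde N-\mathbb E\widetilde N,\quad\eta=\widehat N-\widetilde N .$$

**Lemma 3.1 (Smoothing and stochastic errors).**
$$\int_0^\infty|b(s)|\,ds\le\frac{4t}k,\qquad\int_0^\infty\mathbb E\,\xi(s)^2\,ds\le\frac{24t}k .$$

*Proof.* We first show that, for all $\ell\ge0$,
$$\int_0^\infty\bigl|\phi_\ell(s,x)-\mathbf 1_{\{f(x)>s\}}\bigr|\,ds\le4\cdot2^{-\ell}f(x).\tag{3}$$
This is clear for $\ell=0$. For $\ell\ge1$, the difference has integral zero by (2). It is nonpositive for $s<f(x)$ and nonnegative afterwards. Hence the left side is at most
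$$2\int_{f(x)}^\infty\Bigl(\frac{f(x)}s\Bigr)^pds=\frac{2f(x)}{p-1}\le\frac{4f(x)}p .$$

Since $\mathbb E\widetilde N(s)=\sum_i\phi_L(s,x_i)$, summing (3) over the eigenvalues gives the first claim.

For the second, $|\psi_\ell|\le1$ and (3) give $\int_0^\infty\psi_\ell(s,x)^2ds\le12\cdot2^{-\ell}f(x)$. Both probe distributions satisfy $\mathrm{Var}(v^\top Mv)\le2\|M\|_F^2$ for symmetric $M$. Therefore
$$\int_0^\infty\mathbb E\,\xi^2\le\sum_{\ell=1}^L\frac{24t}{r_\ell2^\ell}=\frac{24t}k.\qquad∎$$

**Lemma 3.2 (Gauss-Lanczos quadrature error with outliers).** *Let $\rho>0$, $0<\omega\le\pi/4$ and*
$$\Omega=\{|z|\le\rho\}\cup\{|\arg z|\le\omega\}.$$
*Let $d\ge2$ be an integer such that at most $d$ eigenvalues of $X$ exceed $\rho d^2$, and let $m\ge4d/\omega$. Suppose that $h$ is analytic near $\Omega$, that $h(0)=h'(0)=0$, and that $h(z)=\mathcal O(|z|)$ on $\Omega$. Then*
$$\bigl|v^\top h(X)v-\mathcal I_m(v;h)\bigr|\le\frac{18}\omega\,e^{-m\omega/(2d)}\,\|Xv\|^2\int_{\partial\Omega}\frac{|h(z)|}{|z|^3}\,|dz| .$$

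*Proof.* For $x\ge0$, Cauchy's formula gives
$$h(x)=\frac1{2\pi i}\int_{\partial\Omega}\frac{h(z)}{z^2}\,\frac{x^2}{z-x}\,dz .\tag{4}$$
Fix $z\in\partial\Omega$. Then $|z|\ge\rho$ and $|\arg z|\ge\omega$, so $|z-x|\ge|z|\sin\omega$ for $x\ge0$.

Put $\Lambda=|z|d^2$ and $j=m-d-2$. Since $m>5d$, we have $j\ge m/2$. With $T_j$ the Chebyshev polynomial, define
$$q(x)=T_j(1-2x/\Lambda)\prod_{x_i>\Lambda}(1-x/x_i).$$
Then $\deg q\le m-2$, and $|q|\le1$ on the spectrum of $X$.

We bound $|q(z)|$ from below. The product has modulus at least $(1-d^{-2})^d\ge1/2$. The Chebyshev factor equals $\cos(2j\zeta)$, where $\sin\zeta=\sqrt{z/\Lambda}$. We have
$$\sinh|\mathrm{Im}\,\zeta|\ge|\mathrm{Im}\sin\zeta|\ge\frac{\sin(\omega/2)}d\ge\frac\omega{\pi d},$$
which implies $|\mathrm{Im}\,\zeta|\ge\omega/(4d)$. Consequently
$$|q(z)|\ge\tfrac12\sinh\frac{m\omega}{4d}\ge\tfrac16e^{m\omega/(4d)} .$$

The function $x^2/(z-x)$ differs by a polynomial of degree at most $2m-3$ from
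$$\frac{x^2q(x)^2}{(z-x)\,q(z)^2}.$$
The Gauss rule is positive and integrates $x^2q(x)^2$ exactly. Its error on $x^2/(z-x)$ is therefore at most
$$\frac{2\,v^\top X^2q(X)^2v}{|z|\sin\omega\,|q(z)|^2}\le\frac{72\,e^{-m\omega/(2d)}\|Xv\|^2}{|z|\sin\omega}.$$
Insert this in (4) and use $\sin\omega\ge2\omega/\pi$. ∎

The runs need not resolve the counting function at very small $s$. There it is enough to control the integral of $\eta$.

**Proposition 3.3 (Total quadrature error).** *Let $s_0=\min\{t/k,1/2\}$ and*
$$\Delta=\int_{s_0}^\infty|\eta(s)|\,ds+\Bigl|\int_0^\infty\eta(s)\,ds\Bigr| .$$
*Then $\mathbb E\Delta\le t/k$.*

*Proof.* At level $\ell$ we apply Lemma 3.2 with $\rho=s_0/4$ and $\omega_\ell=\pi2^{-\ell-1}$. The choice of $m_\ell$ gives $m_\ell\ge4d/\omega_\ell$ and $e^{-m_\ell\omega_\ell/(2d)}\le(32\kappa k)^{-3}$.

We first count the outliers. If $\rho=1/8$, then $\rho d^2>\kappa$ and there are none. If $\rho=t/(4k)$, then by (1) their number is at most
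$$\frac{\mathrm{tr}X}{\rho d^2}\le\frac{4\kappa k}{d^2}\le d.$$

Next we bound the filters on $\Omega$. The formula $f(z)=\int_0^1(u+1/z)^{-1}du$ shows that $|f(z)|\le2|z|$ on $\Omega$. It also shows that $f$ maps the sector $|\arg z|\le\omega_\ell$ into itself, since the sector is a convex cone closed under inversion.

Let $s\ge s_0$, $1\le j\le\ell$, $p=2^j$ and $w=f(z)/(c_ps)$, so that $\phi_j=w^p/(1+w^p)$. On the sector, $\mathrm{Re}\,w^p\ge0$. On the disc, $|w|\le1/2$. Thus $\phi_j(s,\cdot)$ is analytic near $\Omega$, vanishes to second order at $0$, and satisfies
$$|\phi_j(s,z)|\le2\min\{1,|f(z)|^2/s^2\}.$$
It follows that
$$\int_{s_0}^\infty|\psi_\ell(s,z)|\,ds\le16|z|\qquad(z\in\Omega).$$

By (2), $\int_0^\infty\eta$ is the average quadrature error for $f$ at the first level. This equals the error for $f(z)-z$, whose modulus is at most $3|z|$ on $\Omega$.

Finally, we have $\int_{\partial\Omega}|z|^{-2}|dz|\le9/\rho$ and $\sum_\ell1/\omega_\ell\le2k$. Since $\rho\ge\min\{1,t\}/(4k)$, (1) gives $\mathbb E\|Xv\|^2/\rho\le4k\kappa^2t$. Lemma 3.2 and Tonelli's theorem now yield
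$$\mathbb E\Delta\le18\cdot2k\cdot(32\kappa k)^{-3}\cdot(16+3)\cdot9\cdot4k\kappa^2t\le\frac tk.\qquad∎$$

**Theorem 3.4 (Expected error of RSLQ).** *For Gaussian or Rademacher probes and every $I\preceq J\preceq\kappa I$,*
$$\mathbb E|\hat t-t|\le\frac{406\,t}k .$$

*Proof.* On $(0,s_0)$ we use the bounds $|\mathrm{rd}(\widehat N)-\widehat N|\le\frac12$, $|\xi|\le\frac14+\xi^2$ and $|\int_0^{s_0}\eta|\le\Delta$. They give
$$\Bigl|\int_0^{s_0}\bigl(\mathrm{rd}(\widehat N)-N\bigr)\Bigr|\le s_0+\Delta+\int_0^{s_0}(|b|+\xi^2).$$
On $(s_0,\infty)$, Lemma 2.1 with $b+\eta$ in place of $b$ gives
$$\int_{s_0}^\infty\bigl|\mathrm{rd}(\widehat N)-N\bigr|\le4\Delta+\int_{s_0}^\infty(4|b|+16\xi^2).$$
Add the two bounds and take expectations. By Lemma 3.1 and Proposition 3.3, the result is at most $(1+5+16+384)\,t/k$. ∎

**Corollary 3.5 (Cost of RSLQ).** *Let $\varepsilon\le1/2$, and let $k$ be the least power of two with $k\ge1218/\varepsilon$. Then RSLQ is $\varepsilon$-accurate. It uses $\mathcal O(\varepsilon^{-1}\log(1/\varepsilon))$ probes and*
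$$\mathcal O\Bigl(\bigl(\kappa^{1/3}\varepsilon^{-4/3}+\kappa^{1/2}\varepsilon^{-1}\bigr)\log^2(1/\varepsilon)\log(\kappa/\varepsilon)\Bigr)$$
*products. For $\kappa\le\varepsilon^{-2}$, this is $\mathcal O(\kappa^{1/3}\varepsilon^{-4/3}\log^3(1/\varepsilon))$.*

*Proof.* Accuracy follows from Markov's inequality. For the cost, $\sum_\ell r_\ell\le Lk$ and $\sum_\ell r_\ell m_\ell\le5L^2kd\log(32\kappa k)$. ∎

**Remark 3.6 (Comparison with DSLQ).** The guarantee in [1] uses $\mathcal O(1/\varepsilon)$ runs, each of depth $\sqrt\kappa$ up to logarithmic factors. For $\kappa\ge\varepsilon^{-2}$, RSLQ matches this guarantee up to logarithmic factors, with no deflation space. For smaller $\kappa$ it loses a factor $(\kappa\varepsilon^2)^{-1/6}$. The next section shows that this loss is unavoidable.

## 4 Lower bounds for estimation without deflation

The letters $k,d,L$ are chosen afresh in this section. We write $\mathrm{TV}$ for total variation distance and
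$$\mathrm{Bh}(P,P')=-\log\int\sqrt{dP\,dP'}$$
for the Bhattacharyya distance. The latter is additive over products, does not increase under measurable maps, and satisfies $\mathrm{TV}\le\sqrt{2\,\mathrm{Bh}}$.

Suppose two admissible matrices of the same size have log-determinants with
$$t_1-t_0>\varepsilon(t_0+t_1).\tag{5}$$
An $\varepsilon$-accurate method distinguishes them, so the two laws of its sequence of records are at distance $\mathrm{TV}\ge1/3$. For Gaussian probes, we construct pairs with $\mathrm{TV}\le1/4$, uniformly over all large multiplicities of the eigenvalue $0$ of $X$.

This also covers Rademacher probes. Keep the nonzero eigenvalues fixed, conjugate $X$ by a Haar orthogonal matrix, and let $n\to\infty$. A block of fixed size of that matrix, multiplied by $\sqrt n$, converges in total variation to a standard Gaussian matrix [19]. The matrix $V$ of the at most $B$ probes satisfies $V^\top V/n\to I$ in probability. Hence the coordinates of the probes in the range of $X$ converge in total variation to independent Gaussians. Up to $o(1)$, the records are then Gaussian records with the first entry replaced by $n$.

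### 4.1 Records with fractional multiplicities

Let $\nu=\sum_x\nu_x\delta_x$ be a finitely supported nonnegative measure. Let $P_\nu^m$ be the law of
$$\sum_xW_x\,(1,x,\dots,x^{2m}),\qquad W_x\sim\chi^2_{\nu_x}\ \text{independent}.$$
If $\nu$ is the eigenvalue counting measure of $X$, this is the law of a Gaussian record. The definition also makes sense for non-integer $\nu_x$.

**Lemma 4.1 (Changing the multiplicities).** *Suppose that $\min\{\nu_x,\nu_x+\sigma_x\}\ge1/2$ whenever $\sigma_x\ne0$. Then*
$$\mathrm{Bh}(P^m_\nu,P^m_{\nu+\sigma})\le\sum_{x:\,\sigma_x\ne0}\frac{\sigma_x^2}{\min\{\nu_x,\nu_x+\sigma_x\}} .$$

*Proof.* It suffices to compare the individual weights. We have
$$\mathrm{Bh}(\chi^2_a,\chi^2_{a'})=\tfrac12\log\Gamma(\tfrac a2)+\tfrac12\log\Gamma(\tfrac{a'}2)-\log\Gamma(\tfrac{a+a'}4).$$
For $y\ge1/4$, $(\log\Gamma)''(y)\le y^{-1}+y^{-2}\le5/y$. The right side is therefore at most $\frac{10}{32}(a-a')^2/\min\{a,a'\}$. ∎

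Fix a compact interval. Let $\bar T_j$ be the Chebyshev polynomials mapped to it, and let $y_1<\dots<y_d$ be the zeros of $\bar T_d$. For $D\le d$, define $a^D(x)\in\mathbb R^d$ by
$$a_i^D(x)=\frac1d\Bigl(1+2\sum_{j=1}^{D-1}\bar T_j(y_i)\bar T_j(x)\Bigr).$$
For $x$ in the interval, discrete orthogonality gives
$$\sum_ia_i^D(x)\,q(y_i)=q(x)\quad(\deg q<D),\qquad\|a^D(x)\|^2\le\frac{2D}d.\tag{6}$$

**Lemma 4.2 (Moment matching).** *Let $d>2m$, let $L\ge1$ be an integer, and put $\beta=20L\sum_i\delta_{y_i}$. Let $\nu,\nu'\ge\beta$ be finitely supported in the interval, with equal moments up to degree $2mL$. Then*
$$\mathrm{TV}(P^m_\nu,P^m_{\nu'})\le2^{-L}\sum_x|\nu_x-\nu'_x| .$$

*Proof.* Write $a(x)=a^{2m+1}(x)$. This is a polynomial of degree at most $2m$ with $\|a(x)\|^2\le2$. Let $g$ be the density on $\mathbb R^d$ of independent $\chi^2_{20}$ coordinates, and let $G=g^{*L}$.

For $0\le u\le1$, let $\Pi_u$ be the law of $\sum_xW_xa(x)$ with multiplicities $(1-u)\nu+u\nu'-\beta$. By (6), $P_\nu^m$ and $P_{\nu'}^m$ are the images of $G*\Pi_0$ and $G*\Pi_1$ under one linear map. It suffices to compare these two densities.

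The logarithmic derivative of the $\chi^2_{20}$ density is $9/w-1/2$, which has mean $0$ and variance $1/32$. By Cauchy–Schwarz, the directional derivative of $g$ satisfies $\|\partial_{a(x)}g\|_1\le1/4$. Since $\partial_a^LG=(\partial_ag)^{*L}$,
$$\|\partial_{a(x)}^LG\|_1\le4^{-L}.\tag{7}$$

The law $\chi^2_1$ is infinitely divisible, with
$$\log\mathbb Ee^{i\lambda W}=\int_0^\infty(e^{i\lambda w}-1)\frac{e^{-w/2}}{2w}\,dw.$$
Differentiating Fourier transforms in $u$ therefore gives $G*\Pi_1-G*\Pi_0=\int_0^1R*\Pi_u\,du$, where
$$R=\sum_x(\nu'_x-\nu_x)\int_0^\infty\bigl(G(\cdot-wa(x))-G\bigr)\frac{e^{-w/2}}{2w}\,dw\ \in L^1 .$$

Expand $G(\cdot-wa(x))$ in $w$ by Taylor's formula in $L^1$. For $1\le j<L$, the term of order $j$ is a polynomial in $x$ of degree at most $2mj$, so it cancels in the sum over $x$. By (7), the remainder has norm at most $(w/4)^L/L!$. Moreover,
$$\int_0^\infty\frac{(w/4)^L}{L!}\,\frac{e^{-w/2}}{2w}\,dw=\frac{2^{-L}}{2L}.$$
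Thus $\|G*\Pi_1-G*\Pi_0\|_1\le\|R\|_1\le2^{-L}\sum_x|\nu_x-\nu_x'|$. ∎

### 4.2 Runs of arbitrary depths

The hard matrices differ by one copy of an eigenvalue of multiplicity about $k\asymp1/\varepsilon$. A run that isolates this eigenvalue contributes about $1/k$ to the Bhattacharyya distance. We place larger eigenvalues so that isolating it takes about $d$ steps, and so that shorter runs contribute proportionally less.

**Theorem 4.3 (Optimality of RSLQ).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $2\le\kappa\le\varepsilon^{-2}$ and $n$ is sufficiently large, then every $\varepsilon$-accurate run-based method has*
$$B\ge\frac{c\,\kappa^{1/3}\varepsilon^{-4/3}}{\log^3(1/\varepsilon)} .$$

*Proof.* Put $c_0=10^{-3}$ and
$$L=\lceil2\log_2(1/\varepsilon)\rceil,\qquad k=\lfloor c_0/\varepsilon\rfloor,\qquad d=\lfloor c_0(\kappa/\varepsilon)^{1/3}/L^2\rfloor .$$
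For small $\varepsilon_0$ we have $k,d\ge1$. Also $\log\kappa\le L$ and $kd\le2^L$.

The Chebyshev nodes of $[0,\kappa-1]$ are
$$y_i=(\kappa-1)\sin^2\frac{(2i-1)\pi}{4d}.$$
Let $w_i=y_1/y_i$. Then $w_1=1$ and $w_i\le\pi^2/(4(2i-1)^2)$, so $\sum_iw_i^2\le\sum_iw_i\le2$. For any integer $n_0\ge k+2$, consider the two spectra
$$\nu_0=n_0\delta_0+\sum_{i=1}^d\bigl(20L+2+\lceil kw_i^2\rceil\bigr)\delta_{y_i},\qquad\nu_1=\nu_0+\delta_{y_1}-\delta_0 .$$

*Separation.* We have $t_1-t_0=f(y_1)$. Concavity gives $f(y_i)\le f(y_1)/w_i$, and hence
$$t_0\le23L^2d+2kf(y_1).$$
Since $y_1\ge\kappa/(8d^2)$, we have $f(y_1)\ge\frac1{16}\min\{1,\kappa/d^2\}$. The definition of $d$ and the assumption $\kappa\le\varepsilon^{-2}$ give
$$\varepsilon L^2d\le c_0\min\{1,\kappa/d^2\}\le16c_0f(y_1).$$
Therefore $\varepsilon t_0\le370c_0f(y_1)$, and (5) holds.

*One run.* For each depth $m$ we construct a signed measure $\sigma=\sigma(m)$ with
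$$\mathrm{Bh}(P^m_{\nu_0},P^m_{\nu_0+\sigma})\le\frac{12mL}{kd},\qquad\mathrm{TV}(P^m_{\nu_0+\sigma},P^m_{\nu_1})\le6\cdot2^{-L}.\tag{8}$$

If $2mL>d$, take $\sigma=\nu_1-\nu_0$. Lemma 4.1 bounds the first distance by $2/k\le4mL/(kd)$, and the second is zero.

If $D:=2mL\le d$, let $a=a^D(y_1)$ and
$$\sigma=\sum_{i=1}^da_iw_i(\delta_{y_i}-\delta_0).$$
A polynomial of degree at most $D$ has the form $h(x)=h(0)+xq(x)$ with $\deg q<D$. By (6),
$$\int h\,d\sigma=y_1\sum_ia_iq(y_i)=y_1q(y_1)=h(y_1)-h(0).$$
Thus $\nu_0+\sigma$ and $\nu_1$ have equal moments up to degree $2mL$.

Furthermore, $\sum_i|a_iw_i|\le\sqrt2\,\|a\|\le2$. So $\nu_0+\sigma$ has mass at least $20L+kw_i^2$ at $y_i$, and at least $k$ at $0$. Lemma 4.2 gives the second bound in (8). Lemma 4.1 and (6) give the first:
$$\mathrm{Bh}(P^m_{\nu_0},P^m_{\nu_0+\sigma})\le\sum_i\frac{a_i^2w_i^2}{kw_i^2}+\frac{2\|a\|^2}k=\frac{3\|a\|^2}k\le\frac{12mL}{kd}.$$

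*All runs.* Consider an auxiliary experiment in which a run of depth $m$ returns a sample from $P^m_{\nu_0+\sigma(m)}$. The first bound in (8) is linear in $m$. By induction on the remaining budget, conditioning on earlier records, this experiment is within Bhattacharyya distance $12BL/(kd)$ of the experiment for $\nu_0$. By coupling the runs one at a time, it is within total variation distance $6B2^{-L}$ of the experiment for $\nu_1$.

If $B\le kd/(600L)$, the experiments for $\nu_0$ and $\nu_1$ therefore satisfy
$$\mathrm{TV}\le\sqrt{\frac{24BL}{kd}}+6B2^{-L}\le\frac15+\frac1{100}<\frac14 .$$
Hence $B>kd/(600L)$, which is the stated bound. ∎

### 4.3 Runs of a common depth

**Theorem 4.4 (Unequal depths are necessary).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\kappa\ge2$, and let $n$ be sufficiently large. If an $\varepsilon$-accurate run-based method uses $r$ runs of one fixed depth $m$, then*
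$$rm\ge\frac{c\,\varepsilon^{-2}}{\log(1/\varepsilon)} .$$

*Proof.* Let $L=\lceil2\log_2(1/\varepsilon)\rceil$, $K=2mL+1$ and $\gamma=500\varepsilon K$. We assume $rK\le c_1\varepsilon^{-2}$ and derive a contradiction for a small absolute constant $c_1$.

Suppose first that $\gamma>1/2$. Then $r\le1000c_1/\varepsilon$. Let $X$ be an orthogonal projector of rank $k$ or $k+1$, where $k=\lfloor1/(3\varepsilon)\rfloor$ and $n\ge2k+1$. Then (5) holds. Lemma 4.1 bounds the total Bhattacharyya distance by $2r/k=\mathcal O(c_1)$, so $\mathrm{TV}\le1/4$ for small $c_1$.

Suppose now that $\gamma\le1/2$. Let $u_1<\dots<u_K$ be the zeros of $T_K$, and let $u_1'<\dots<u_K'$ be those of $T_K-\gamma T_{K-1}$. The latter lie in $(-1,1)$, because this polynomial alternates in sign at the points $\cos(j\pi/K)$. They are the eigenvalues of the Jacobi matrix of $T_K$ with $\gamma/2$ added to its last diagonal entry. Hence
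$$u_i'\ge u_i,\qquad\sum_i(u_i'-u_i)=\gamma/2.\tag{9}$$

The substitution $u=(\zeta+\zeta^{-1})/2$ gives
$$\prod_i(1-2u_i'\zeta+\zeta^2)=1-\gamma\zeta-\gamma\zeta^{2K-1}+\zeta^{2K}.$$
Take logarithms and use $-\log(1-2u\zeta+\zeta^2)=2\sum_{j\ge1}T_j(u)\zeta^j/j$. This shows that $\sum_iT_j(u_i')=\gamma^j/2$ for $1\le j<K$. Define
$$\sigma_i=\frac1K\sum_{j=1}^{K-1}\gamma^jT_j(u_i),\qquad\text{so that}\quad|\sigma_i|\le\frac{2\gamma}K .$$
By discrete orthogonality, $\sum_i(1+\sigma_i)\delta_{u_i}$ and $\sum_i\delta_{u_i'}$ have equal moments up to degree $K-1=2mL$.

Map $[-1,1]$ to $[0,1]$ by $x=(1+u)/2$. To each of the spectra $\{u_i\}$ and $\{u_i'\}$, add the measure $\beta$ of Lemma 4.2 with $d=2m+1$, and any common number of zeros. The resulting matrices have $t_0,t_1\le31K$. Since $f'\ge1/2$ on $[0,1]$, (9) gives
$$t_1-t_0\ge\gamma/8>62\varepsilon K,$$
so (5) holds.

On the other hand, Lemmas 4.1 and 4.2 give, for all $r$ runs together,
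$$\mathrm{TV}\le\sqrt{16r\gamma^2/K}+r(2K+1)2^{-L}\le2000\sqrt{c_1}+3c_1 .$$
This is below $1/4$ for small $c_1$. ∎

## 5 Conclusion

For $2\le\kappa\le\varepsilon^{-2}$, estimating $\log\det J$ from independent Lanczos runs costs $\kappa^{1/3}\varepsilon^{-4/3}$ matrix-vector products, up to logarithmic factors. For fixed $\kappa$, the guarantee of DSLQ improves on that of SLQ by a factor $\varepsilon^{-1}$. A factor $\varepsilon^{-2/3}$ of this gain can be recovered by varying the depths and rounding. The remaining factor $\varepsilon^{-1/3}$ cannot be recovered by any processing of the records.

These are worst-case results in exact arithmetic, and they count only products with $J$. The constants have not been optimized, and RSLQ has not been tested numerically. The lower bounds do not cover stopping rules applied within a run, and we have not determined the optimal cost for $\kappa>\varepsilon^{-2}$.
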